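# Restricted Nash Equilibria from a Vanishing Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Kearns, Mansour, Ng and Singh that a two-player game has a restricted Nash equilibrium whenever both strategy classes are compact and closed under mixture. The proof assumes neither a fixed-point theorem nor Nash's theorem, and it uses no triangulation, pivoting or perturbation. Its central step is that $n$ vectors in a hyperplane through the origin of $\mathbb{R}^n$ have determinant zero. Beyond linear algebra and calculus, it needs only the Weierstrass approximation theorem.

## 1 Introduction

Existence proofs for equilibria usually owe their brevity to a fixed-point theorem, which does nearly all of the work. Games with restricted strategies are a case in point. The main existence result of Kearns et al. (Theorem 1 of their draft) says that compact strategy classes closed under mixture always admit a restricted equilibrium. They indicate that this follows from Kakutani's theorem, and they deduce the case of finite mixture classes from Nash's theorem (Nash 1951). Since their result contains Nash's theorem for two players, a proof that hides nothing must establish that theorem too.

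We know of two kinds of complete proof. The first applies Brouwer's theorem to a suitable continuous map (see, for example, Geanakoplos 2003). Brouwer's theorem then needs its own proof, for instance by a triangulation and Sperner's lemma, by a combinatorial path (Petri & Voorneveld 2018), or by smoothing, constructing a retraction and applying the inverse function theorem (Milnor 1978, Rogers 1980). The second kind solves finite games by the method of Lemke and Howson (1964) and finishes by compactness. One perturbs the game to make it nondegenerate, builds a graph from the vertices and edges of a labeled polytope, checks the degrees in that graph, follows a path to its end, and removes the perturbation. Von Stengel (2021) gives a modern account.

In this paper we replace all five of those steps by one computation, Equation (2) below, which is valid for degenerate and nondegenerate games alike. This is the sense in which the proof is simpler. The price is that it uses integration and supplies no pivoting algorithm.

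Several ingredients come from earlier work. Our cones are the complementary cones of linear complementarity theory (Murty 1972). That they cancel when counted with signs is a form of the index theorem of Shapley (1974). The version modulo 2 is the octahedron lemma, which Meunier and Sarrabezolles (2014) relate to bimatrix games. The Laplace transform of a cone is a standard tool of polyhedral geometry (see Akopyan, Bárány & Robins 2017). Signed volumes already drive the proofs of Milnor and Rogers, and a proof of Sperner's lemma by McLennan and Tourky (2008). Adding the players' payoffs is the device of Nikaido and Isoda (1955), and the covering argument is standard (Browder 1968). Our contribution is to prove the cancellation by recognizing its Laplace transform as a single singular determinant, an argument we have not found elsewhere.

## 2 Definitions

A two-player game is given by real matrices $R$ and $C$ of the same size. A *strategy* is a probability vector, over rows for player 1 and over columns for player 2. The pair $(\pi_1,\pi_2)$ pays $\pi_1^T R\pi_2$ to player 1 and $\pi_1^T C\pi_2$ to player 2. A *strategy class* is a nonempty set of strategies, and *closed under mixture* means convex.

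**Definition.** Given strategy classes $\Pi_1$ and $\Pi_2$, a pair $(\pi_1,\pi_2)\in\Pi_1\times\Pi_2$ is a *restricted Nash equilibrium* if

$$\sigma_1^T R\pi_2\le \pi_1^T R\pi_2 \quad\text{and}\quad \pi_1^T C\sigma_2\le \pi_1^T C\pi_2 \qquad\text{for all } \sigma_1\in\Pi_1,\ \sigma_2\in\Pi_2 .$$

We write $e_1,\dots,e_n$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $\mathbb{R}^n_+$ for the nonnegative orthant, and $\chi_K$ for the indicator function of a set $K$. The *Weierstrass approximation theorem* states that every continuous real function on $[0,1]^n$ is a uniform limit of polynomials.

## 3 Existence of Restricted Equilibria

This section contains the entire proof.

**Theorem 1** (Kearns et al.). *If the strategy classes $\Pi_1$ and $\Pi_2$ of a two-player game are compact and closed under mixture, then the game has a restricted Nash equilibrium.*

We first prove a statement about one square matrix. It says that the symmetric game $(M,M^T)$ has a symmetric equilibrium.

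**Lemma 2.** *For every real $n\times n$ matrix $M$, there is a probability vector $w$ such that $(Mw)_i=\max_k (Mw)_k$ whenever $w_i>0$. In particular, $(Mw)_i\le w^TMw$ for all $i$.*

**Proof.** Adding a constant to every entry, we may assume that the columns $m_1,\dots,m_n$ of $M$ have positive entries. For $S\subseteq\{1,\dots,n\}$, let $B_S$ be the matrix whose $j$th column is $m_j$ if $j\in S$ and $e_j$ otherwise. Put

$$K_S=B_S\,\mathbb{R}^n_+\subseteq\mathbb{R}^n_+,\qquad g=\sum_S(-1)^{|S|}\operatorname{sign}(\det B_S)\,\chi_{K_S}.$$

Only invertible matrices $B_S$ contribute to $g$. For such a matrix, and any vector $t$ with positive entries, the substitution $y=B_Sz$ gives

$$\int_{K_S}e^{-t^Ty}\,dy=|\det B_S|\int_{\mathbb{R}^n_+}e^{-t^TB_Sz}\,dz=\frac{|\det B_S|}{\prod_j (t^TB_S)_j}. \tag{1}$$

Therefore

$$\int_{\mathbb{R}^n_+} g(y)\,e^{-t^Ty}\,dy=\sum_S\frac{(-1)^{|S|}\det B_S}{\prod_j (t^TB_S)_j}=\det\left[\frac{e_j}{t^Te_j}-\frac{m_j}{t^Tm_j}\right]_{j=1}^{n}=0. \tag{2}$$

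The middle equality is the linearity of the determinant in each column. The last holds because every column is orthogonal to $t$.

Now substitute $s_j=e^{-y_j}$ and let the $t_j$ range over the positive integers. Equation (2) says that the bounded function $g(-\log s_1,\dots,-\log s_n)$ on $(0,1)^n$ integrates to zero against every monomial $\prod_j s_j^{t_j-1}$. By Weierstrass, it integrates to zero against every continuous function on $[0,1]^n$. So $g$ cannot equal $1$ throughout a neighborhood of $\mathbf 1$, since a nonnegative bump function supported in the image of that neighborhood would give a positive integral.

But the term $S=\emptyset$ of $g$ equals $1$ on all of $\mathbb{R}^n_+$, and the finitely many other cones contributing to $g$ are closed. Hence $\mathbf 1\in K_S$ for some nonempty $S$. This means that

$$\mathbf 1=Mx+r,$$

where $x\ge0$ vanishes outside $S$ and $r\ge 0$ vanishes on $S$. Thus $(Mx)_i\le1$ for all $i$, with equality for $i\in S$. As $S$ is nonempty, $x\ne0$, and $w=x/\mathbf 1^Tx$ is as required. □

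**Proof of Theorem 1.** For $\sigma$ and $\pi$ in the compact convex set $\Pi=\Pi_1\times\Pi_2$, let

$$u(\sigma,\pi)=\sigma_1^TR\pi_2+\pi_1^TC\sigma_2 .$$

This function is linear in $\sigma$ and linear in $\pi$. If $\pi$ is not a restricted equilibrium, then a profitable deviation by one player gives a $\sigma\in\Pi$ with $u(\sigma,\pi)>u(\pi,\pi)$.

Suppose there is no restricted equilibrium. Then the relatively open sets $\{\pi\in\Pi: u(\sigma,\pi)>u(\pi,\pi)\}$, for $\sigma\in\Pi$, cover $\Pi$. Take a finite subcover, indexed by $\sigma^1,\dots,\sigma^n$. Apply Lemma 2 to the matrix $M_{ij}=u(\sigma^i,\sigma^j)$, and let $\pi=\sum_j w_j\sigma^j\in\Pi$. For every $i$,

$$u(\sigma^i,\pi)=(Mw)_i\le w^TMw=u(\pi,\pi).$$

So $\pi$ lies in no member of the subcover, a contradiction. □

The mixtures of finitely many fixed strategies form a compact convex set. Thus Theorem 2 of Kearns et al., on mixture classes, is a special case, as is Nash's theorem for two players.

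## 4 Examples of the Cancellation

Two small examples show the proof of Lemma 2 at work. First let $m_1=(2,1)^T$ and $m_2=(1,2)^T$. The rays through these vectors cut the quadrant into three open sectors, on which the terms of $g$ take the following values.

| Sector | $S=\emptyset$ | $S=\{1\}$ | $S=\{2\}$ | $S=\{1,2\}$ |
|---|---|---|---|---|
| between $e_1$ and $m_1$ | $1$ | $0$ | $-1$ | $0$ |
| between $m_1$ and $m_2$ | $1$ | $-1$ | $-1$ | $1$ |
| between $m_2$ and $e_2$ | $1$ | $-1$ | $0$ | $0$ |

Each row sums to zero. The point $\mathbf 1$ lies in the middle sector, where the three nonempty sets $S$ give the three symmetric equilibria $e_1$, $e_2$ and $(1/2,1/2)^T$.

Next take the degenerate game $m_1=m_2=\mathbf 1$. Here $B_{\{1,2\}}$ is singular and drops out, while $K_{\{1\}}$ and $K_{\{2\}}$ are the two closed halves of the quadrant. The function $g$ vanishes off the diagonal but equals $-1$ on it. The proof needs no separate case for this, because it considers a whole neighborhood of $\mathbf 1$ and uses only that the cones are closed.

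## 5 Infinite Actions and Many Players

Kearns et al. state their theorem for two players with finitely many actions, and remark that most of their results extend further. For completeness we show that Lemma 2 also yields these extensions. Nothing here is needed for Theorem 1.

For two players with infinitely many actions, the proof of Theorem 1 applies unchanged. It uses only that the classes are compact and convex, and that the expected payoffs are continuous on $\Pi$ and affine in each player's strategy. This covers, for instance, bounded measurable payoffs with convex classes that are compact in variation distance.

With more players, $u$ need not be affine in $\pi$. We handle this by the argument with which McLennan and Tourky (2005) obtain fixed points from two-player games.

**Proposition 3.** *Let $\Pi_1,\dots,\Pi_N$ be nonempty compact convex subsets of real topological vector spaces. Suppose each payoff $u_b$ is continuous on $\Pi=\prod_b\Pi_b$ and affine in player $b$'s strategy. Then there is a $\pi\in\Pi$ with $u_b(\sigma_b,\pi_{-b})\le u_b(\pi)$ for all $b$ and all $\sigma_b\in\Pi_b$, where $\pi_{-b}$ denotes the other players' strategies.*

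**Proof.** We first show that a continuous map $f$ of a probability simplex $\Delta$ into itself has a fixed point. Given $\epsilon>0$, choose $\delta>0$ so that $\|x-y\|\le\delta$ implies $\|f(x)-f(y)\|\le\epsilon$ in the Euclidean norm. Choose $x^1,\dots,x^k\in\Delta$ so that every point of $\Delta$ is within $\delta$ of one of them. Apply Lemma 2 to $M_{ij}=-\|x^i-f(x^j)\|^2$, and put $y=\sum_jw_jf(x^j)\in\Delta$. Then

$$(Mw)_i=-\|x^i-y\|^2-\sum_jw_j\|f(x^j)-y\|^2 .$$

So every $x^i$ with $w_i>0$ is nearest to $y$ among $x^1,\dots,x^k$, and is therefore within $\delta$ of $y$. It follows that $\|f(y)-y\|\le\sum_iw_i\|f(y)-f(x^i)\|\le\epsilon$. Since $\epsilon$ is arbitrary and $\Delta$ is compact, $f$ has a fixed point.

Now let $u(\sigma,\pi)=\sum_bu_b(\sigma_b,\pi_{-b})$, and suppose the proposition fails. Choose $\sigma^1,\dots,\sigma^n$ by the covering argument of Theorem 1. For a probability vector $p\in\mathbb{R}^n$, put

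$$\pi^p=\sum_jp_j\sigma^j,\qquad h_i(p)=\max\{0,\ u(\sigma^i,\pi^p)-u(\pi^p,\pi^p)\}.$$

The $h_i$ are continuous and never all zero, so the map $h/\mathbf 1^Th$ has a fixed point $p$. There $h_i(p)>0$ whenever $p_i>0$. Hence $u(\pi^p,\pi^p)=\sum_ip_i\,u(\sigma^i,\pi^p)>u(\pi^p,\pi^p)$, a contradiction. □

## References

Akopyan A., Bárány I., and Robins S. (2017). Algebraic vertices of non-convex polyhedra. *Advances in Mathematics*, 308:627–644.

Browder F.E. (1968). The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177:283–301.

Geanakoplos J. (2003). Nash and Walras equilibrium via Brouwer. *Economic Theory*, 21:585–603.

Kearns M., Mansour Y., Ng A.Y., and Singh S. Game Theory with Restricted Strategies. Undated draft.

Lemke C.E. and Howson J.T. (1964). Equilibrium points of bimatrix games. *Journal of the Society for Industrial and Applied Mathematics*, 12:413–423.

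McLennan A. and Tourky R. (2005). From imitation games to Kakutani. Manuscript.

McLennan A. and Tourky R. (2008). Using volume to prove Sperner's lemma. *Economic Theory*, 35:593–597.

Meunier F. and Sarrabezolles P. (2014). Colorful linear programming, Nash equilibrium, and pivots. arXiv:1409.3436.

Milnor J. (1978). Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *American Mathematical Monthly*, 85:521–524.

Murty K.G. (1972). On the number of solutions to the complementarity problem and spanning properties of complementary cones. *Linear Algebra and its Applications*, 5:65–108.

Nash J. (1951). Non-cooperative games. *Annals of Mathematics*, 54:286–295.

Nikaido H. and Isoda K. (1955). Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 5:807–815.

Petri H. and Voorneveld M. (2018). No bullying! A playful proof of Brouwer's fixed-point theorem. *Journal of Mathematical Economics*, 78:1–5.

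Rogers C.A. (1980). A less strange version of Milnor's proof of Brouwer's fixed-point theorem. *American Mathematical Monthly*, 87:525–527.

Shapley L.S. (1974). A note on the Lemke–Howson algorithm. *Mathematical Programming Study*, 1:175–189.

von Stengel B. (2021). Finding Nash equilibria of two-player games. arXiv:2102.04580.
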